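# Online Allocation with Two-sided Resource Constraints and No Feasibility Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Known algorithms that meet lower and upper resource bounds online need slack in the constraints, and their guarantees vanish with that slack. We show that no slack is needed when the consumption of the requests is announced in advance and only their revenues are revealed online, in random order. Consider any feasible system of $K$ two-sided constraints. Equalities and arbitrary real coefficients are allowed, revenues lie in $[0,1]$, and $W$ denotes the offline optimum. We give algorithms that satisfy every constraint exactly on every run and divide only $O(K\ln T)$ of the $T$ requests among channels. With one sample of each request's revenues, the competitive ratio is $1-\widetilde O(\sqrt{K/W})$. With adversarial revenues and no sample, it is $1-\widetilde O(K/\sqrt W)$. Neither bound involves a margin, a budget size or a condition number. Both are optimal up to logarithmic factors, so learning the revenues online multiplies the worst-case loss by about $\sqrt K$. For totally unimodular systems, which include guaranteed delivery with exact quotas, no request has to be divided.

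## 1 Introduction

In online resource allocation, requests arrive one at a time. Each must be assigned at once to a channel, which earns revenue and consumes resources. When resources have only capacities, feasibility is easy, since the algorithm can stop serving. Delivery contracts, fairness requirements and conservation laws also impose lower bounds, and then stopping is no longer safe.

Zhang, Ye, Chen, Hu, Chen and Yang (2021) showed how to meet both kinds of bounds with high probability for i.i.d. requests. Their guarantee is governed by a *measure of feasibility* $\xi^*$: the largest normalized amount by which all lower bounds can be raised while the expected problem stays feasible. They obtain the ratio $1-O(\varepsilon/\xi^*)$ when $\xi^*\gg\varepsilon$ and each request is small relative to every constraint. A single equality makes $\xi^*=0$, and the guarantee is lost.

That model contains two kinds of uncertainty: what future requests can consume, and what they will pay. The first kind can make feasibility impossible online (Section 5). This paper asks whether the second kind requires any margin. We let the algorithm know the consumption vectors in advance, as with booked inventory or a fixed list of orders. It does not know the revenues or the arrival order. This is the secretary problem over an arbitrary linear system with $K$ coupling constraints.

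Knowing the system makes it easy to stay feasible, but not to earn revenue. For example, under the constraint $x_1=\frac1{T-1}\sum_{j>1}x_j$, one decision fixes the total of all the others. In general there is no harmless default action, dual prices can be arbitrarily large, and repairing a small violation can require changing most decisions.

Our results are as follows, with $\Lambda$ the logarithm of the number of request–channel pairs.

1. Given one sample of each request's revenues, an algorithm that solves only convex quadratic programs is always feasible and earns $(1-\varepsilon)\mathbb E W-O(K\Lambda^3/\varepsilon)$ in expectation (Theorem 4.2).
2. For adversarial revenues and no sample, an always feasible algorithm earns $(1-2\varepsilon)W-O(K^2\Lambda^3/\varepsilon)$ in expectation (Theorem 4.5). We do not claim that this algorithm is computationally efficient.
3. Both algorithms can be made integral on all but $O(K\ln T)$ requests, and on all requests when the system is totally unimodular (Theorem 4.6).
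4. The minimax regrets of the two settings are $\widetilde\Theta(\sqrt{KT})$ and, for $T\gtrsim K^2\ln K$, $\widetilde\Theta(K\sqrt T)$ (Theorem 5.1).

These results are incomparable with those of Zhang et al. in their own model. We use more information, and in exchange we drop every assumption on the constraints except feasibility.

## 2 Related Works

For packing constraints with large budgets, near-optimal ratios were obtained by Agrawal et al. (2014), Kesselheim et al. (2014) and Devanur et al. (2019). Single-sample guarantees were introduced by Azar et al. (2014) and proved for large-budget packing by Ghuge et al. (2025). See also Faw et al. (2026). These works concern downward-closed constraints. Vera and Banerjee (2021) obtain constant regret by re-solving, with constants that depend on the constraint matrix and on finitely many type probabilities.

With lower bounds, most guarantees allow violations. Gupta and Molinaro (2016) return $\varepsilon$-feasible solutions of packing/covering programs with large right-hand sides. Agrawal and Devanur (2015), Lobos et al. (2021) and Chiefari et al. (2026) allow violations of order $\sqrt T$. Yu et al. (2026) dispense with Slater's condition in online convex optimization, again with violations. Zhang et al. (2021) avoid violations with high probability by assuming a margin. For known set systems that are not downward closed, Rubinstein (2016) shows that the prophet ratio can be linear in the number of elements. We know of no earlier near-optimal, exactly feasible algorithm for arbitrary linear systems.

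Several of our tools are borrowed. Exchanging sampled requests for real ones, with a union bound over the algorithm's possible states, appears in Rubinstein (2016). We use volumetric spanners (Hazan and Karnin, 2016; Bhaskara et al., 2023) and peel them in layers, as Koutis (2014) peels graph spanners. Counting the layers is a sample compression argument (Littlestone and Warmuth, 1986). The learning phase uses barycentric spanners (Awerbuch and Kleinberg, 2004) and a cone decomposition in the style of Cook et al. (1986). The second lower bound uses the moment-matching priors of Lepski et al. (1999) and Cai and Low (2011).

## 3 Preliminaries and Assumptions

### 3.1 Two-sided Resource Allocation Framework

There are $T\ge2$ requests, $I\ge2$ channels and $K\ge1$ resources. Serving request $j$ through channel $i$ earns $w_{ij}\in[0,1]$ and consumes $a_{ij}\in\mathbb R^K$. We call $w=(w_j)_j$ a *table*. Let $A_j$ be the matrix with columns $a_{ij}$, and let $\Delta$ be the probability simplex on the channels, with vertices $e_i$. The offline optimum is

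$$W=\max\Big\{\sum_j\langle w_j,x_j\rangle:\ x_j\in\Delta,\ \ \sum_jA_jx_j\in\prod_{k=1}^K[L_k,U_k]\Big\}.\tag{1}$$

A null channel is allowed but not required. A request is *split* if $x_j$ is not a vertex. We write $\Lambda=\ln(IT)$. All unspecified constants are absolute.

**Assumption 1.** The requests arrive in a uniformly random order, independent of everything else. When $j$ arrives, $w_j$ is revealed and $x_j$ must be fixed.

**Assumption 2.** The bounds $L,U$ and the vectors $a_{ij}$ are known at the start.

**Assumption 3.** Program (1) is feasible.

A *state* $s=(R,B)$ consists of the set $R$ of remaining requests and the box $B$ in which their total consumption must lie. Deciding $x$ on request $j$ leads to the state $s[j,x]=(R\setminus\{j\},B-A_jx)$.

For a table $v$, let $V_v(s)$ be the optimum of the remaining program, or $-\infty$ if $s$ is infeasible. By duality, $V_v(s)=\inf_\theta F_v^s(\theta)$, where

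$$F_v^s(\theta)=\max_{b\in B}\langle\theta,b\rangle+\sum_{j\in R}\max_i\big(v_{ij}-\langle\theta,a_{ij}\rangle\big).$$

The infimum is attained when $s$ is feasible. For $\omega\in[0,1]^I$, put

$$\psi_\theta(j,\omega)=\max_i(\omega_i-\langle\theta,a_{ij}\rangle)-\max_i(-\langle\theta,a_{ij}\rangle)\in[0,1].$$

Then

$$F_v^s(\theta)=F_0^s(\theta)+\sum_{j\in R}\psi_\theta(j,v_j),\qquad F_0^s\ge0\ \text{ if $s$ is feasible}.\tag{2}$$

The function $F_0^s$, which belongs to the zero table, is known. Each unknown term lies in $[0,1]$, however large the price $\theta$ is. This fact takes the place of a margin.

### 3.2 Close Revenue Tables

Fix tie-breaking numbers $\zeta^0_{ij},\zeta^1_{ij}$ with the following property. For every $\theta'\in\mathbb R^K$, the map $i\mapsto\zeta^\mu_{ij}-\langle\theta',a_{ij}\rangle$ is injective for all but at most $K$ pairs $(j,\mu)$. Almost every $\zeta$ has this property. Indeed, $K+1$ exceptional pairs give $K+1$ linear equations in $\theta'$, which force one of finitely many nontrivial linear relations on $\zeta$.

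Given $\theta,\theta'$ and $\mu\in\{0,1\}$, let $i^\mu(j,\omega)$ be the channel that lexicographically maximizes

$$\big(\mu\,\omega_i-\langle\theta,a_{ij}\rangle,\ \ \zeta^\mu_{ij}-\langle\theta',a_{ij}\rangle,\ \ -i\big).$$

Thus $i^1$ is the best channel at price $\theta$, and $i^0$ is the best channel when revenue is ignored. Put $u(j,\omega)=a_{i^1j}-a_{i^0j}$.

A *basic ellipsoid* is a set $\{\sum_{l=1}^{2K}z_ld_l:\|z\|_2\le1\}$ in which each $d_l$ has the form $a_{ij}-a_{i'j}$, possibly zero. A *test of order* $m\ge1$ is either a function $\psi_\theta$ or a function

$$f(j,\omega)=\mathbf 1\{u(j,\omega)\notin\mathcal E_1\cap\dots\cap\mathcal E_m\},$$

with arbitrary $\theta,\theta'$ and basic ellipsoids $\mathcal E_1,\dots,\mathcal E_m$. Write $f_v(R)=\sum_{j\in R}f(j,v_j)$.

**Definition 3.1.** Tables $v,w$ are *$\Gamma$-close on $R$* if $\big|\sqrt{f_v(R)}-\sqrt{f_w(R)}\big|\le\sqrt{\Gamma m}$ for all $m$ and all tests $f$ of order $m$.

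**Lemma 3.2.** There is $\Gamma_*=O(K\Lambda)$, with $\Gamma_*\ge K$, such that for each fixed $R$ each of the following holds with probability at least $1-T^{-3}$.

(i) If the vectors $v_j,w_j$ are all independent and $v_j$ has the law of $w_j$, then $v,w$ are $\Gamma_*$-close on $R$.

(ii) If $w$ is fixed and $S$ is a uniform subset of $R$ of size $p|R|$, then $\big|\sqrt{f_w(S)}-\sqrt{p f_w(R)}\big|\le\sqrt{\Gamma_*m}$ for all $m$ and all tests $f$ of order $m$.

The proof is in Appendix A.

## 4 Competitive Algorithms without a Margin

We first assume a sample of the revenues, and then remove that assumption.

### 4.1 With One Sample

**High-level overview.**

1. The algorithm plans the remaining requests using a surrogate table $v$. A fraction $y_j\approx\varepsilon$ of each request is planned as if it earned nothing. This costs at most a factor $1-\varepsilon$.
2. Each $y_j$ can move up or down. These moves let the plan absorb a deviation on the current request without changing the total consumption.
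3. If $v$ is close to $w$, the available moves express the deviations of most real requests in many disjoint ways. Spreading a deviation over them makes its cost small. The argument counts dimensions and never uses the sizes of the coefficients.

For $\varepsilon\in(0,\frac12]$, define the convex quadratic program

$$\begin{aligned}\widetilde V_v(s)=\max\ &\sum_{j\in R}\Big[\langle v_j,x_j^1\rangle-\frac{(y_j-\varepsilon)^2}{\varepsilon}\Big]\\ \text{s.t. }&x^0_j,x^1_j\ge0,\quad x_j=x_j^0+x_j^1\in\Delta,\quad y_j=\sum_ix^0_{ij},\quad\sum_{j\in R}A_jx_j\in B.\end{aligned}\tag{3}$$

It is feasible exactly when $s$ is feasible. Taking $x^0=\varepsilon x$ shows that $\widetilde V_v(s)\ge(1-\varepsilon)V_v(s)$. The *gain* of deciding $x$ on $j$ is

$$G_j(x)=\langle w_j,x\rangle+\widetilde V_v(s[j,x])-\widetilde V_v(s).$$

> **Algorithm $A$.** Input: a table $v$ and $\varepsilon$. When $j$ arrives in state $s$:
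>
> 1. Find a channel $i$ that maximizes $G_j(e_i)$.
> 2. If $G_j(e_i)\ge-2$, serve $j$ through $i$.
> 3. Otherwise use $x_j$ from an optimal solution of (3).

Step 3 has gain at least $-1$. Hence every state reached is feasible, and the realized gain is at least

$$\underline G_j=\max\{-2,\ \max_iG_j(e_i)\}.$$

**Lemma 4.1.** Let $s=(R,B)$ be feasible.

(a) At most $5K$ requests $j\in R$ have $\max_iG_j(e_i)<-2$.

(b) If $v,w$ are $\Gamma$-close on $R$ and $\Gamma\ge K$, then $\sum_{j\in R}\underline G_j\ge-O(\Gamma\Lambda/\varepsilon)$.

**Theorem 4.2.** Under Assumptions 1–3, let $w_1,\dots,w_T$ be independent with arbitrary unknown laws, and let $v$ be an independent copy of $w$. Algorithm $A$ satisfies all constraints on every run, and its expected revenue is at least

$$(1-\varepsilon)\,\mathbb EW-O(K\Lambda^3/\varepsilon).$$

Both proofs are in Appendix B.

### 4.2 Sensitivity Analysis

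Without a sample, early decisions rest on a poor surrogate. We therefore measure their effect on the true optimum. In a feasible state $s$, define

$$\operatorname{loss}_j(x)=V_w(s)-\langle w_j,x\rangle-V_w(s[j,x])\ \ge0.$$

**Lemma 4.3.** If $x$ is a feasible allocation in state $s$, then

$$\sum_{j\in R}\operatorname{loss}_j(x_j)\le(K+1)\big(V_w(s)-\langle w,x\rangle\big).$$

*Proof.* Let $x^*$ be optimal. Put $d_j=A_j(x_j-x_j^*)$ and $d_0=-\sum_{j\in R}d_j$. The cone $\{y\ge0:\sum_{j\in R\cup\{0\}}y_jd_j=0\}$ contains the all-ones vector, and each of its extreme rays has at most $K+1$ nonzero coordinates. Write $\mathbf 1=\sum_cy^c$ with each $y^c$ on an extreme ray.

For $y\le\mathbf 1$ in the cone, the allocation $x_j^y=x_j^*+y_j(x_j-x_j^*)$ is feasible, because it consumes $(1-y_0)\sum_jA_jx_j^*+y_0\sum_jA_jx_j$. Its cost $\kappa(y)=V_w(s)-\langle w,x^y\rangle$ is nonnegative and linear in $y$.

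The sum of those $y^c$ with $y_j^c>0$ has $j$-th coordinate $1$. Therefore $\operatorname{loss}_j(x_j)\le\sum_{c:\,y^c_j>0}\kappa(y^c)$. Summing over $j$ counts each $c$ at most $K+1$ times. ∎

### 4.3 With Unknown Revenues

The learning phase uses a price that is central among all nearly optimal prices. To handle requests with large influence, we include prices that become nearly optimal after any one request is removed.

> **Central_Step$(s,v,\Gamma)$.**
>
> 1. Let $\hat x$ attain $\hat V=V_v(s)$, and put $\rho=\sqrt{\Gamma\hat V}+\Gamma$.
> 2. For $j\in R$, let $\Theta_j=\{\theta\in Q:F_v^{s[j,\hat x_j]}(\theta)\le\hat V+49\rho\}$.
> 3. Choose a simplex of maximum volume with vertices $p_0,\dots,p_K\in\bigcup_j\Theta_j$, and let $\bar p$ be their mean. Choose $E\subseteq R$ with $|E|\le K+1$ such that $\bigcup_{j\in E}\Theta_j$ contains all the vertices.
> 4. When $j$ arrives, let $i_j$ maximize $w_{ij}-\langle\bar p,a_{ij}\rangle$, and put $d_j=a_{i_jj}-A_j\hat x_j$.
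> 5. If $j\notin E$ and $\sum_l|\langle p_l,d_j\rangle|\le5\rho$, serve $j$ through $i_j$. Otherwise use $\hat x_j$.

Here $Q\subset\mathbb R^K$ is a closed ball large enough that:

- **(Q1)** it contains a minimizer of $F^{s'}_{v'}$ for every table $v'$ and every feasible state $s'$;
- **(Q2)** $\min_QF_v^{s[j,e_i]}<\hat V-6\rho$ whenever $s[j,e_i]$ is infeasible.

Such a ball exists. For (Q1), the box enters only the objective of the dual linear program, and Cramer's rule bounds its basic solutions uniformly over tables. For (Q2), finitely many functions are involved, and each is unbounded below. The radius of $Q$ enters none of our bounds.

**Lemma 4.4.** Let $s$ be feasible and $\Gamma\ge K$. Central_Step always leads to a feasible state. If $v,w$ are $\Gamma$-close on $R$, and $x_j$ is the decision made when $j$ arrives next, then

$$\sum_{j\in R}\operatorname{loss}_j(x_j)=O\Big(K\big(\sqrt{\Gamma V_w(s)}+\Gamma\big)\Big),$$

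and only $O(K)$ requests fail the condition of step 5.

The proof is in Appendix C.

Let $S_t$ be the set of the first $t$ arrivals and $R_t$ its complement. For $t\ge1$, call a table $v$ *plausible at time $t$* if, for all $m$ and all tests $f$ of order $m$,

$$\Big|\sqrt{f_v(R_t)}-\sqrt{\tfrac{T-t}{t}f_w(S_t)}\Big|\le2\sqrt{\Gamma_*mT/t}.$$

This condition involves only observed revenues. Let $v^t$ be a plausible table, or any table if $t=0$ or none exists. Put $\Gamma_t=16\Gamma_*T/\max\{t,1\}$.

> **Algorithm $A_1$.** Input: $\varepsilon$. If $T<2K$, follow a fixed vertex of (1). Otherwise set $t_0=\lfloor T/(2K)\rfloor$.
>
> 1. For $t=0,\dots,t_0-1$, serve the next request by Central_Step$(s,v^t,\Gamma_t)$.
> 2. Serve the remaining requests by Algorithm $A$ with the table $v^{t_0}$.

**Theorem 4.5.** Under Assumptions 1–3, for every table $w$, Algorithm $A_1$ satisfies all constraints on every run, and its expected revenue is at least

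$$(1-2\varepsilon)W-O(K^2\Lambda^3/\varepsilon).$$

The proof is in Appendix D.

**Remark.** The two algorithms are $(1-O(\varepsilon))$-competitive once $\mathbb EW\ge K\Lambda^3/\varepsilon^2$ and $W\ge K^2\Lambda^3/\varepsilon^2$, respectively. Since $W\le T$, tuning $\varepsilon$ to the horizon gives regrets $O(\sqrt{KT}\,\Lambda^{3/2})$ and $O(K\sqrt T\,\Lambda^{3/2})$.

### 4.4 With Integral Decisions

Some splitting is unavoidable even offline, since $K$ equalities can force $K$ split requests.

**Theorem 4.6.** (a) At an extra expected loss of $O(1)$, both algorithms can be made to split $O(K\ln T)$ requests on every run.

(b) Suppose that $L,U$ are integral and that the constraint matrix of (1), including the rows $\sum_ix_{ij}=1$, is totally unimodular. Then both algorithms can be made to split no request, with an extra term $O(K^2\Lambda)$ in the loss bounds.

Part (b) applies whenever each channel consumes one unit of at most one resource. It therefore covers guaranteed delivery with arbitrary eligibility and exact quotas. The proof is in Appendix E.

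## 5 Exploring the Limits

The *regret* of an algorithm is the expectation of $W$ minus its revenue.

**Theorem 5.1.** There are constants $c,C>0$ such that the following hold for all randomized algorithms that are feasible with probability one.

(a) If $T\ge2K$, some instance with independent revenues of known laws forces regret at least $c\sqrt{KT}$.

(b) If $K\ge C$ and $T\ge CK^2\ln K$, there is a constraint system on which every such algorithm without a sample has regret at least $cK\sqrt{T/\ln K}$ for some table.

The instances have two channels, coefficients in $[0,1]$, and $W=\Theta(T)$.

The proof is in Appendix F. In (b), about $K/2$ requests are tied together, and the first of them to arrive fixes the total allocation. This happens after about $T/K$ arrivals. The best total is a nonsmooth function of about $K/2$ unknown parameters, and cannot be estimated well that early.

Assumptions 1 and 2 cannot simply be dropped from Theorem 4.5.

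- *Without random order*, take the constraint $x_1=\frac1{T-1}\sum_{j>1}x_j$ and present request 1 first. A hidden bit decides whether all the other requests prefer $x_j=0$ or $x_j=1$. The regret is $\Omega(T)$.
- *Without announced consumption*, require one unit of each of two resources. One request can supply a unit of either. The other can supply only one of them, chosen at random. The instance is always feasible offline, but every online algorithm fails with probability at least $1/4$.

## 6 Conclusion

When consumption is known and the order is random, every feasible two-sided system can be served exactly. The worst-case loss is determined, up to logarithms, by the number of constraints and the optimal revenue. A measure of feasibility is therefore needed only to cope with uncertain consumption. It remains open whether the rate of Theorem 4.5 can be attained in polynomial time.

## Appendix A: Useful Tools

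**Proof of Lemma 3.2.** Round every test down to a multiple of $1/T$. This changes each square root in the statement by at most $1$.

Fix two tables. We have $\psi_\theta(j,\omega)\ge r/T$ exactly when some $i$ satisfies $\omega_i-\langle\theta,a_{ij}-a_{i'j}\rangle\ge r/T$ for all $i'$. The channels $i^\mu$ are also determined by affine comparisons. So the values of a rounded test of order $m$ on the two tables are determined by $m$ basic ellipsoids and by the signs of $(IT)^{O(1)}$ affine functions of $(\theta,\theta')$.

There are at most $(TI^2)^{2K}$ basic ellipsoids, and $M$ affine functions on $\mathbb R^d$ have at most $(2M+1)^d$ sign patterns. Hence at most $e^{CK\Lambda m}$ different arrays of values occur. Fix one array and $\tau>0$.

For (i), condition on the unordered pairs $\{v_j,w_j\}$, which determine the collection of arrays. Put $X=f_v(R)$ and $Y=f_w(R)$. Then $X+Y$ is fixed, and $X-Y$ is a Rademacher sum whose squared coefficients total at most $X+Y$. By Hoeffding's inequality, $|X-Y|\le\sqrt{2\tau(X+Y)}$ except with probability $2e^{-\tau}$. This gives $|\sqrt X-\sqrt Y|\le\sqrt{2\tau}$.

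For (ii), put $X=f_w(S)$ and $\nu=\mathbb EX$. The Chernoff bound also holds without replacement (Hoeffding, 1963, Theorem 4). It bounds the tail beyond $x$, on either side of $\nu$, by $\exp(-(x\ln(x/\nu)-x+\nu))\le\exp(-(\sqrt x-\sqrt\nu)^2)$. So $|\sqrt X-\sqrt\nu|\le\sqrt\tau$ except with probability $2e^{-\tau}$.

Take $\tau=(CK+5)\Lambda m$ and sum the failure probabilities over all arrays and all $m$. ∎

**Lemma A.1 (volumetric spanners).** Every finite family of vectors in $\mathbb R^K$ has a subfamily of at most $2K$ members that represents every other member with a coefficient vector of Euclidean norm at most $1$.

*Proof.* Assume that there are more than $2K$ members, not all zero, and work in their span. Choose $2K$ members maximizing $\det M$, where $M$ is the sum of their outer products. Let $u$ be another member and put $M'=M+uu^\top$.

Deleting a member $u'$ from $M'$ multiplies the determinant by $1-u'^\top M'^{-1}u'$. By maximality, $u^\top M'^{-1}u$ is therefore the smallest of $2K+1$ numbers whose sum is at most $K$. It equals $\eta/(1+\eta)$ with $\eta=u^\top M^{-1}u$, so $\eta\le1$. Finally, $\eta$ is the squared norm of the shortest coefficient vector representing $u$. ∎

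## Appendix B: Proof of Lemma 4.1 and Theorem 4.2

**Step 1: the shape of an optimal plan.** Program (3) has linear constraints, so its resource constraints have an optimal multiplier $\theta$. Put $\hat\psi_j=\psi_\theta(j,v_j)$ and $\psi_j=\psi_\theta(j,w_j)$.

An optimal solution maximizes the Lagrangian. Thus $x_j^\mu$ is supported on the maximizers of $\mu v_{ij}-\langle\theta,a_{ij}\rangle$, and $y_j$ maximizes $(1-y)\hat\psi_j-(y-\varepsilon)^2/\varepsilon$. The maximizer and the maximum value are

$$y_j=\varepsilon(1-\hat\psi_j/2)\in[\varepsilon/2,\varepsilon],\qquad q_j=(1-\varepsilon)\hat\psi_j+\tfrac\varepsilon4\hat\psi_j^2\in\big[0,(1-\tfrac\varepsilon2)\hat\psi_j\big].\tag{4}$$

Every solution with these permitted supports, these $y_j$ and the same total consumption is also optimal. Among them, choose one that maximizes $\sum\zeta^\mu_{ij}x^\mu_{ij}$. Let $\theta'$ be an optimal multiplier of the $K$ consumption equations in this linear program, and use $(\theta,\theta')$ to define $i^\mu$ and $u$.

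By the choice of $\zeta$, all but at most $K$ requests satisfy

$$x_j^0=y_je_{i^0(j,v_j)},\qquad x_j^1=(1-y_j)e_{i^1(j,v_j)}.$$

Call these requests *regular*. Put $\hat u_j=u(j,v_j)$ and $u_j=u(j,w_j)$, and let $\hat v_j$ be the entry of $v_j$ at channel $i^1(j,v_j)$. Then $\hat\psi_j=\hat v_j-\langle\theta,\hat u_j\rangle$. The term of a regular request in the objective of (3) is

$$c_j=(1-y_j)\hat v_j-(y_j-\varepsilon)^2/\varepsilon=q_j+(1-y_j)\langle\theta,\hat u_j\rangle.$$

**Step 2: absorbing a deviation.** For a regular request $r$, we may replace $y_r$ by $y_r+z_r$ whenever $|z_r|\le\varepsilon/2$. Its consumption changes by $-z_r\hat u_r$. By (4), its objective term changes by

$$-z_r\hat v_r+z_r\hat\psi_r-z_r^2/\varepsilon=-z_r\langle\theta,\hat u_r\rangle-z_r^2/\varepsilon.$$

Let $j$ be regular, let $i$ be a channel, and put $d=a_{ij}-A_jx_j$. Suppose that $d=\sum_rz_r\hat u_r$, summed over regular $r\ne j$, with $\|z\|_\infty\le\varepsilon/2$. The adjusted plan is then feasible in $s[j,e_i]$, so

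$$G_j(e_i)\ge w_{ij}-c_j-\langle\theta,d\rangle-\|z\|_2^2/\varepsilon.\tag{5}$$

**Step 3: layers.** Apply Lemma A.1 to the vectors $\hat u_r$ of the regular requests, remove the selected requests, and repeat. This gives disjoint layers $\mathcal L_1,\mathcal L_2,\dots$ of size at most $2K$, which are eventually empty. Let $\mathcal E_m$ be the basic ellipsoid generated by $\mathcal L_m$, and put $\mathcal C_m=\mathcal E_1\cap\dots\cap\mathcal E_m$. Every regular $j$ outside the first $m$ layers has $\hat u_j\in\mathcal C_m$.

Suppose that $d\in\beta\mathcal C_m$. Averaging its representations over the first $m$ layers gives a representation $z$ with

$$\|z\|_\infty\le\beta/m,\qquad\|z\|_2^2\le\beta^2/m.\tag{6}$$

**Proof of Lemma 4.1(a).** All but at most $5K$ requests are regular and lie outside the first two layers. For such a request take $i=i^1(j,v_j)$. Then $d=y_j\hat u_j\in\varepsilon\mathcal C_2$ and $c_j+\langle\theta,d\rangle\le\hat v_j\le1$. By (5) and (6), $G_j(e_i)\ge-1-\varepsilon/2\ge-2$. ∎

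**Proof of Lemma 4.1(b).** Call $j$ *$m$-deep* if it is regular, lies outside the first $m$ layers, and has $u_j\in\mathcal C_m$.

At most $K+2Km\le3\Gamma m$ requests fail one of the first two conditions. Hence the test $f=\mathbf 1\{u\notin\mathcal C_m\}$ has $f_v(R)\le3\Gamma m$. Closeness gives $f_w(R)\le(\sqrt3+1)^2\Gamma m\le8\Gamma m$. So at most $11\Gamma m$ requests are not $m$-deep.

Let $j$ be $m$-deep with $m\ge4/\varepsilon$, and take $i=i^1(j,w_j)$. Since $i^0$ does not depend on revenues, $d=u_j-(1-y_j)\hat u_j\in2\mathcal C_m$. Moreover,

$$w_{ij}-c_j-\langle\theta,d\rangle=w_{ij}-\langle\theta,u_j\rangle-q_j=\psi_j-q_j.$$

By (5) and (6), the error $\delta_j=\psi_j-q_j-\underline G_j$ is at most $4/(\varepsilon m)$. Every request has $\delta_j\le3$.

Put $m_l=2^l\lceil4/\varepsilon\rceil$ and $l^*=\lceil\log_2T\rceil$. Grouping the requests by the largest $l\le l^*$ for which they are $m_l$-deep gives

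$$\sum_j\delta_j\le33\Gamma m_0+\sum_{l<l^*}11\Gamma m_{l+1}\frac4{\varepsilon m_l}+\frac{4T}{\varepsilon m_{l^*}}=O(\Gamma\Lambda/\varepsilon).$$

Finally, let $\hat\Psi=\sum_j\hat\psi_j$. Closeness and (4) give

$$\sum_j\psi_j\ge\hat\Psi-2\sqrt{\Gamma\hat\Psi}\ge(1-\tfrac\varepsilon2)\hat\Psi-\frac{2\Gamma}\varepsilon\ge\sum_jq_j-\frac{2\Gamma}\varepsilon.$$

The last two displays prove (b). ∎

**Proof of Theorem 4.2.** The revenue equals the initial value of $\widetilde V_v$ plus the sum of the realized gains. The initial value has expectation at least $(1-\varepsilon)\mathbb EW$.

The set $R_t$ is independent of $(v,w)$. By Lemma 3.2(i), the tables are $\Gamma_*$-close on it except with probability $T^{-3}$. This event does not involve the current box, so it does not matter that the box depends on the tables.

Given $v$, $w$ and the history, the next request is uniform in $R_t$. Its expected gain is at least $-O(\Gamma_*\Lambda)/(\varepsilon(T-t))$ when the tables are close, and at least $-2$ otherwise. Summing over $t$ proves the theorem. ∎

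## Appendix C: Proof of Lemma 4.4

For $\omega\in\{v,w\}$, define

$$g_j^\omega(\theta,x)=\max_i(\omega_{ij}-\langle\theta,a_{ij}\rangle)-\langle\omega_j,x\rangle+\langle\theta,A_jx\rangle\ge0.$$

The definitions give, in any state $s'$,

$$F_\omega^{s'[j,x]}=F_\omega^{s'}-g_j^\omega(\cdot,x)-\langle\omega_j,x\rangle.\tag{7}$$

For any feasible allocation $x$ in $s'$, they also give

$$\sum_jg_j^\omega(\theta,x_j)\le F_\omega^{s'}(\theta)-\langle\omega,x\rangle.\tag{8}$$

Let $\hat\theta\in Q$ minimize $F_v^s$. By (7), $F_v^{s[j,\hat x_j]}(\hat\theta)\le\hat V$. Hence each $\Theta_j$ is a compact convex set with nonempty interior that contains $\hat\theta$, and the chosen simplex has positive volume.

Replacing $p_l$ by a point $\theta$ multiplies that volume by the absolute value of the $l$-th barycentric coordinate of $\theta$. By maximality, every affine function $\ell$ satisfies

$$|\ell(\theta)|\le\sum_l|\ell(p_l)|\qquad\text{for all }\theta\in\textstyle\bigcup_j\Theta_j.\tag{9}$$

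**Step 1: feasibility.** The decision $\hat x_j$ always leads to a feasible state. Suppose that $j$ meets the condition of step 5, and write $s_j=s[j,e_{i_j}]$. We have $F_v^{s_j}(\theta)=F_v^{s[j,\hat x_j]}(\theta)-\langle\theta,d_j\rangle$. By (9), these two functions differ by at most $5\rho$ on $\Theta_j$. We claim that

$$\theta\in Q,\quad F_v^{s_j}(\theta)\le\hat V+36\rho\quad\Longrightarrow\quad\theta\in\Theta_j.\tag{10}$$

Otherwise the segment from $\hat\theta$ to $\theta$ contains a point of $\Theta_j$ at which $F_v^{s[j,\hat x_j]}=\hat V+49\rho$. At that point $F_v^{s_j}\ge\hat V+44\rho$. This contradicts convexity, since $F_v^{s_j}\le\hat V+36\rho$ at both ends of the segment.

On $\Theta_j$ we have $F_v^{s_j}\ge\hat V-1-5\rho\ge\hat V-6\rho$. By (10), the bound $\hat V-6\rho$ holds on all of $Q$. Property (Q2) now shows that $s_j$ is feasible. Closeness has not been used.

**Step 2: comparing the tables.** Let $s'$ be a feasible state obtained from $s$ by deciding at most $K+1$ requests. Removing these requests changes the difference of square roots in Definition 3.1 by at most $\sqrt{K+1}$. Adding the common nonnegative term $F_0^{s'}$ in (2) can only shrink that difference. Hence $\big|\sqrt{F_v^{s'}}-\sqrt{F_w^{s'}}\big|\le3\sqrt\Gamma$ everywhere. Squaring gives the following, for every $c\ge0$.

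> $(*)$ If one of $F_v^{s'}(\theta)$ and $F_w^{s'}(\theta)$ is at most $\hat V+c\rho$, they differ by at most $(9+6\sqrt c)\rho$. The same holds for $V_v(s')$ and $V_w(s')$.

Write $V=V_w(s)$. By $(*)$, $V\le\hat V+9\rho$ and $V_w(s[j,\hat x_j])\ge\hat V-10\rho$. Therefore

$$\operatorname{loss}_j(\hat x_j)\le19\rho.\tag{11}$$

Let $s_E$ be the state after deciding $\hat x_j$ for all $j\in E$. Then $\hat V-2\rho\le V_v(s_E)\le\hat V$, so $V_w(s_E)\ge\hat V-11\rho$. By (7) and the choice of $E$, every vertex satisfies $F_v^{s_E}(p_l)\le\hat V+49\rho$. By $(*)$, it also satisfies $F_w^{s_E}(p_l)\le\hat V+100\rho$.

Let $x^E$ equal $\hat x$ on $E$ and be optimal for $w$ in $s_E$ elsewhere. Then $\langle w,x^E\rangle\ge V-20\rho$. For $j\notin E$, put

$$\alpha_j=\sum_lg_j^w(p_l,x_j^E),\qquad\beta_j=\sum_lg_j^v(p_l,\hat x_j).$$

Applying (8) in $s_E$ at each vertex gives

$$\sum_{j\notin E}\alpha_j\le111(K+1)\rho,\qquad\sum_{j\notin E}\beta_j\le51(K+1)\rho.\tag{12}$$

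Since $i_j$ is a best channel at the mean price, $\sum_lg_j^w(p_l,e_{i_j})\le\alpha_j$.

**Step 3: requests that follow the plan.** The number $\langle\theta,d_j\rangle$ differs from $g_j^w(\theta,e_{i_j})-g_j^v(\theta,\hat x_j)$ by at most $2$. So $\sum_l|\langle p_l,d_j\rangle|\le\alpha_j+\beta_j+4\rho$ for $j\notin E$. Such a request can fail the condition of step 5 only if $\alpha_j+\beta_j>\rho$. By (12), at most $163(K+1)$ requests fail, including those in $E$. By (11), their losses total $O(K\rho)$.

**Step 4: the other requests.** Let $j$ meet the condition of step 5, and let $\theta_j\in Q$ minimize $F_w^{s_j}$. The minimum is at most $V\le\hat V+9\rho$. By $(*)$, $F_v^{s_j}(\theta_j)\le\hat V+36\rho$, so $\theta_j\in\Theta_j$ by (10).

By (7),

$$\operatorname{loss}_j(x)=\sup_\theta\big[V-F_w^s(\theta)+g_j^w(\theta,x)\big].$$

For $x=e_{i_j}$ the supremum is attained at $\theta_j$. The function $\ell_j=g_j^w(\cdot,e_{i_j})-g_j^w(\cdot,x_j^E)$ is affine, so (9) gives

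$$\operatorname{loss}_j(e_{i_j})\le\operatorname{loss}_j(x_j^E)+\ell_j(\theta_j)\le\operatorname{loss}_j(x_j^E)+2\alpha_j.$$

By Lemma 4.3 and (12), these bounds total $O(K\rho)$. Finally, $\sqrt{\hat V}\le\sqrt V+3\sqrt\Gamma$, so $\rho\le\sqrt{\Gamma V}+4\Gamma$. ∎

## Appendix D: Proof of Theorem 4.5

Both phases preserve feasibility for every surrogate table. If $T<2K$, then $W<2K$ and the revenue bound is trivial. Assume $T\ge2K$, so that $T/(4K)\le t_0\le T/2$.

**First phase.** For $1\le t\le t_0$, apply Lemma 3.2(ii) to both $S_t$ and $R_t$, as subsets of $[T]$. Except with probability $2T^{-3}$, the true table $w$ is plausible at time $t$. In that case $v^t$ and $w$ are $\Gamma_t$-close on $R_t$, by the triangle inequality. At $t=0$ closeness is automatic, because $\Gamma_0\ge T$.

Each loss is at most $T$, and the next request is uniform among at least $T/2$ requests. Also $V_w(s)\le W$ in every state reached. By Lemma 4.4, the expected total loss of this phase is at most

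$$O(1)+\sum_{t<t_0}O\Big(\frac KT\big(\sqrt{\Gamma_tW}+\Gamma_t\big)\Big)=O\big(K\sqrt{\Lambda W}+K^2\Lambda^2\big).$$

Let $s$ be the state at time $t_0$. The revenue collected so far, plus $V_w(s)$, equals $W$ minus the total loss.

**Second phase.** Put $v=v^{t_0}$. Condition on a history for which $v,w$ are $\Gamma_{t_0}$-close on $R_{t_0}$. The other histories cost $O(1)$ in expectation. Since $\Gamma_{t_0}\le64K\Gamma_*$, equation (2) gives

$$V_v(s)\ge V_w(s)-2\sqrt{\Gamma_{t_0}W}=V_w(s)-O(K\sqrt{\Lambda W}).$$

Each later $R_t$ is a uniform subset of $R_{t_0}$. Apply Lemma 3.2(ii) to $v$ and to $w$. Except with probability $2T^{-3}$, they are $100K\Gamma_*$-close on $R_t$.

The telescoping argument of Theorem 4.2 now shows that the second phase earns at least $(1-\varepsilon)V_v(s)-O(K^2\Lambda^3/\varepsilon)$ in expectation. Adding the two phases and using $O(K\sqrt{\Lambda W})\le\varepsilon W+O(K^2\Lambda/\varepsilon)$ proves the theorem. ∎

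## Appendix E: Proof of Theorem 4.6

**(a)** By Lemmas 4.1(a) and 4.4, the conditional probability of a split is $O(K/N)$ when $N$ requests remain. The only exceptions are learning steps at which closeness fails, and such a step occurs with probability $O(T^{-2})$.

Let $Z$ count the splits at the other steps. Successive conditioning gives $\mathbb E\,2^Z\le\exp(O(K\ln T))$. So the total number of splits reaches a suitable threshold $CK\ln T$ with probability $O(1/T)$. If that happens, finish with a vertex of the current feasible polytope. A vertex splits at most $K$ more requests, and the switch costs at most $T$.

**(b)** In Central_Step, choose $\hat x$ integral. In Algorithm $A$, always take the best channel. All boxes then stay integral, so every feasible state has an integral polytope. It suffices to prove that $\max_iG_j(e_i)\ge-(K+2)$ for every $j$. Feasibility is then preserved, and by Lemma 4.1(a) the extra expected loss is at most $\sum_N5K^2/N=O(K^2\Lambda)$.

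Let $x$ be an optimal plan of (3), with total consumption $b$. Let $\chi$ be an integral feasible allocation, with total consumption $b'$, and say $\chi_j=e_i$. The vector $(\chi-x,b'-b)$ lies in the kernel of the totally unimodular matrix of the equations $\sum_rA_rx_r-b=0$ and $\sum_{i'}x_{i'r}=1$.

Any kernel vector is a nonnegative combination of support-minimal kernel vectors, called circuits, whose signs conform to it. For a totally unimodular matrix, the circuits can be scaled to have entries $0,\pm1$ (Rockafellar, 1969).

A circuit that touches $n$ requests has at least $2n$ and at most $K+n+1$ nonzero entries. It therefore has at most $2K+2$. Add to $(x,b)$ those terms of the combination whose $(i,j)$ entry is nonzero. Their coefficients sum to $1-x_{ij}\le1$. By conformity, the resulting allocation $x'$ is feasible. It has $x'_j=e_i$ and $\|x'-x\|_1\le2K+2$.

Thus at most $K+1$ units of mass move between channels. Let each moved portion stay in its own part, $x^0$ or $x^1$, so that every $y_r$ is unchanged. The objective of (3) falls by at most $K+1$. Deleting the term of $j$ costs at most $1$ more. ∎

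## Appendix F: Proof of Theorem 5.1

The two channels are *accept* and *decline*, and declining consumes nothing. An *ordinary* request earns $\omega_j\in\{0,1\}$ if accepted and $1/2$ if declined. An *anchor* earns nothing. We write $x_j$ and $z$ for their accepted fractions. Unused requests and constraints are filled in with zeros.

**(a)** Take $K$ blocks, each with one anchor and $n=\lfloor T/K\rfloor-1$ ordinary requests. The $\omega_j$ are independent fair bits. Each block has the constraint $\frac1n\sum_jx_j+z=1$.

Within a block, let $X=\sum_jx_j$ and $M=\sum_j\omega_j$. The block loses $\frac12\sum_j|x_j-\omega_j|\ge\frac12|X-M|$ against the offline optimum. The anchor's decision fixes $X$. With probability at least $1/2$, at least $n/2$ of the block's bits are still unseen at that time, and then $\mathbb E|X-M|=\Omega(\sqrt n)$. Summing over the blocks gives $\Omega(\sqrt{KT})$.

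**(b)** Let $H=\lfloor K/2\rfloor$ and $n=\lfloor T/H\rfloor-1$. Take $H$ blocks of $n$ ordinary requests, and $H$ anchors. Let $X$ be the total accepted ordinary mass. The constraints are

$$0\le\sum_{j\in\text{block }b}x_j\le\frac n2\quad(b\le H),\qquad\frac X{Hn}+z_l=1\quad(l\le H).$$

Let $N_b$ be the number of ones in block $b$, and put $M=\sum_b\min\{n/2,N_b\}$. Compared with declining all ordinary requests, the optimum gains $M/2$. An allocation of total $X$ gains at most $\min\{X,M\}-X/2$. Its loss is therefore at least $|X-M|/2$, and the first anchor to arrive fixes $X$.

*The priors.* We use Lemma 1 of Cai and Low (2011), with Bernstein's estimate stated there. For every even $D\ge2$, there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $D$ and which satisfy

$$\int|\tau|\,d\nu_1-\int|\tau|\,d\nu_0\ge c_0/D,$$

where $c_0>0$ is absolute.

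Let $D$ be the least even integer with $D\ge2\ln(10H)$, and put $\kappa^2=DH/(e^2n)$. The assumption on $T$ ensures $\kappa\le1$. Draw $h\in\{0,1\}$ uniformly, and then draw $\tau_b\sim\nu_h$ independently for each block. The bits of block $b$ are independent with mean $(1+\kappa\tau_b)/2$.

*The two priors separate $M$.* By the symmetry of $\nu_h$, the mean $\mu_h=\mathbb E[M\mid h]$ lies within $H\sqrt n/2$ of $Hn\big(\frac12-\frac\kappa4\int|\tau|\,d\nu_h\big)$. For large $H$, it follows that

$$\gamma:=\mu_0-\mu_1\ge\frac{c_0Hn\kappa}{4D}-H\sqrt n=\Omega\big(H\sqrt{nH/D}\big)=\Omega\big(K\sqrt{T/\ln K}\big).$$

Also $\operatorname{Var}(M\mid h)\le H(n+n^2\kappa^2)/4=O(H^2nD)=O(\gamma^2D^2/H)$. For large $H$, Chebyshev's inequality gives $|M-\mu_h|\le\gamma/4$ with probability at least $0.9$.

*The two priors cannot be distinguished in time.* Generate the order by independent uniform arrival times in $[0,1]$. With probability at least $1-1/e$, some anchor arrives by time $1/H$. Condition on this event, which is independent of $h$ and of all ordinary requests. Then $X$ is determined by the arrival times, the algorithm's coins and the bits seen by time $1/H$.

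Suppose that $n_b$ bits of block $b$ are seen by then, and write them as signs $\sigma_j$. Their density with respect to the uniform law is $\int\prod_j(1+\kappa\tau\sigma_j)\,d\nu_h(\tau)$. By Parseval's identity and the matching moments, the squared total variation distance between the two laws is at most $\sum_{r>D}\binom{n_b}r\kappa^{2r}$.

Since $n_b\sim\mathrm{Bin}(n,1/H)$, the expectation of this sum is at most

$$\sum_{r>D}\Big(\frac{en\kappa^2}{Hr}\Big)^r\le\sum_{r>D}e^{-r}\le e^{-D}.$$

Summing over the blocks, the two laws of $X$ are within total variation distance $He^{-D/2}\le0.1$.

Guessing $h$ by whichever of $\mu_0,\mu_1$ is nearer to $X$ must therefore fail with probability at least $0.45$. On failure, $|X-\mu_h|\ge\gamma/2$. Hence $|X-M|\ge\gamma/4$ with conditional probability at least $0.35$. The regret averaged over the prior is $\Omega(\gamma)$, so some fixed table has regret $\Omega(K\sqrt{T/\ln K})$. ∎
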